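\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\def\Oc{\mathcal{O}}
\def\kk{\mathbb{K}}
\def\Tl{\tilde{T}}
\def\ML{\mathcal{L}}
\def\MN{\mathcal{N}}
\def\M{\mathsf{M}}

\begin{document}
\title{A short proof of superfast syzygy reduction for Toeplitz systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khalil, Mourrain and Schatzman showed that the solution of an invertible
Toeplitz system of size $n$ is a coordinate of the remainder of a polynomial
vector by two generators of degree $n$ of a syzygy module, and that this gives
a superfast algorithm. We give a short proof in which only fast polynomial
multiplication is taken for granted. The module has an explicit triangular
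basis with determinant $x^{2n}-1$. This determinant shows that $2n$
cancellations of leading coefficients produce the generators, and it gives the
remainder in closed form. Over any field the cost is $\Oc(\M(n)\log n)$, where
$\M(n)$ is the cost of multiplying polynomials of degree $n$. This is
$\Oc(n\log^2 n)$ when the field supports the FFT.
\end{abstract}

\maketitle

\section{Introduction}
A Toeplitz matrix of size $n$ has only $2n-1$ independent entries, and its
action on a vector is a slice of a polynomial product. Solvers that use this
structure to reach a nearly linear cost are called superfast. They are most
delicate when the matrix is only assumed invertible, since its leading
principal minors may then vanish.

Brent, Gustavson and Yun \cite{BGY} treated this general case by combining
Pad\'e approximation, the half-gcd algorithm and the inversion formula of
Gohberg and Semencul \cite{GS}. Van Barel, Heinig and Kravanja \cite{VHK} used
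rational interpolation at roots of unity instead. Recently, Khichane and Neiger
\cite{KN} obtained deterministic solvers for much larger classes of structured
matrices from general algorithms for polynomial matrices.

Khalil, Mourrain and Schatzman \cite{KMS} expressed the solution of $T\,u=g$ as
a remainder modulo a basis of degree $n$ of a syzygy module. They obtain this
basis from Hilbert's syzygy theorem, a dimension count and the rank of a
$3n\times3n$ matrix. They compute it by the fast Euclidean algorithm or by the
method of \cite{VHK}, and they divide by it using a matrix Newton iteration.

The shortest other route that we know goes through the approximant bases of
Beckermann and Labahn \cite{BL}; see \cite{NST} for a recent treatment of the
$2\times2$ case. It requires a translation into a Pad\'e problem, a proof that
the recursion returns a basis of minimal degrees, a translation back, and an
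inversion formula or a fast matrix division.

In this paper we prove the theorem of \cite{KMS} without these intermediate
results. We write down a basis of the syzygy module and lower its degrees by
elementary column operations, so that it is a basis at every stage. Its
determinant, taken on the first two coordinates, remains $x^{2n}-1$, and this
one invariant does three jobs. It shows that the next operation is always
possible. It fixes the number of operations at $2n$, after which the
invertibility of $T$ forces both degrees to be $n$. Finally, it gives the
quotients of the division explicitly. Vanishing minors need no separate
treatment.

The theorem and its complexity bound are not new, and the tools have well-known
sources. Reducing a triangular basis is a standard way to solve a polynomial
congruence \cite{Fit}. Cancellation of leading vectors is classical
\cite{MS}, and Chen and Wang \cite{CW} applied it to syzygies. Alekhnovich
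\cite{Ale} accelerated it by divide and conquer; see also \cite{Nie}. Our
recursion is closest to the division steps of Bernstein and Yang \cite{BY}, from
whom we take the idea of performing a fixed number of steps on reversed
polynomials while tracking degree bounds instead of degrees. Our formula for the
solution is a polynomial form of the inversion formulas of Gohberg--Semencul
type in \cite{HR}. Our contribution is to derive the basis, the algorithm and
the division together from one determinant.

Throughout, $\kk$ is a field and $\kk[x]_k$ is the space of polynomials of
degree at most $k$. A vector $(u_0,\dots,u_{n-1})\in\kk^n$ is identified with
$\sum u_ix^i\in\kk[x]_{n-1}$. The degree of a polynomial vector or matrix is the
largest degree of its entries. Costs count operations in $\kk$, including zero
tests. Two elements of $\kk[x]_k$ are multiplied at cost $\M(k)$, where, as
usual, $\M(k)/k$ is nondecreasing and $\M(2k)=\Oc(\M(k))$. With the FFT one has
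$\M(k)=\Oc(k\log k)$ \cite[Chapter 8]{GG}, which is the multiplication cost used
in \cite{KMS}. Over every field one can take $\M(k)=\Oc(k\log k\log\log k)$
\cite{CK}.

\section{Toeplitz systems and their syzygies}
Let $n\ge1$ and let $T=(t_{i-j})_{0\le i,j<n}$ be a Toeplitz matrix over $\kk$.

\begin{prob}
Given $g\in\kk^n$, compute $u\in\kk^n$ with $T\,u=g$.
\end{prob}

\begin{defn}
Put
$$
T^+=\sum_{i=0}^{n-1}t_ix^i,\qquad T^-=\sum_{i=1-n}^{-1}t_ix^i,\qquad
\Tl=T^++x^{2n}T^-,\qquad m=x^{2n}-1.
$$
For $g\in\kk[x]_{n-1}$, let
$$
\ML(g)=\{(u,v,w)\in\kk[x]^3:\ \Tl u+x^nv+mw=g\}.
$$
Thus $\ML=\ML(0)$ is the module of syzygies of $(\Tl,x^n,x^{2n}-1)$. An
\emph{$n$-basis} is a basis of $\ML$ made of two vectors of degree $n$.
\end{defn}

The following statement collects the main results of \cite{KMS}.

\begin{thm}\label{main}
Let $g\in\kk^n$.
\begin{enumerate}
\item[(i)] A vector $u\in\kk^n$ satisfies $T\,u=g$ if and only if
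$(u,v,w)\in\ML(g)$ for some $v,w\in\kk[x]_{n-1}$.
\end{enumerate}
If $T$ is invertible, then the following also hold.
\begin{enumerate}
\item[(ii)] The module $\ML$ is free of rank $2$ and has an $n$-basis.
\item[(iii)] Let $\rho_1,\rho_2$ be any $n$-basis. Every element of $\ML(g)$
can be written uniquely as
$$p_1\rho_1+p_2\rho_2+(u,v,w),\qquad p_1,p_2\in\kk[x],\quad \deg(u,v,w)<n.$$
The remainder $(u,v,w)$ is the only element of $\ML(g)$ of degree less than
$n$, and $T\,u=g$. For the element $(0,x^ng,-g)$ of $\ML(g)$, this division
costs $\Oc(\M(n))$.
\item[(iv)] An $n$-basis can be computed from $T$ at cost $\Oc(\M(n)\log n)$.
\end{enumerate}
In particular, if $T$ is invertible and $\M(n)=\Oc(n\log n)$, then the
generators and the remainder are obtained in $\Oc(n\log^2n)$ operations.
\end{thm}

Parts (i) and (ii) are proved in this section, part (iii) in
Section~\ref{sec:div} and part (iv) in Section~\ref{sec:fast}.

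\subsection{Syzygies as pairs}
Let $F=x^n(T^++T^-)$, a polynomial of degree less than $2n$. We have
$\Tl=x^nF-mT^+$ and $x^{2n}\equiv1 \pmod m$. So multiplication by $x^n$, a unit
modulo $m$, turns the congruence $\Tl u+x^nv\equiv g$ into
\begin{equation}\label{cong}
Fu+v\equiv x^ng \pmod m.
\end{equation}
Let $\MN(g)$ be the set of pairs $(u,v)\in\kk[x]^2$ satisfying \eqref{cong},
and let $\MN=\MN(0)$. Forgetting $w$ is then a bijection $\ML(g)\to\MN(g)$, and
an isomorphism of modules $\ML\to\MN$. The inverse map is given by
\begin{equation}\label{lift}
w=(g-\Tl u-x^nv)/m.
\end{equation}
If $\deg(u,v)\le n$, the numerator has degree less than $3n$. Hence $\deg w<n$,
and $w$ is read off the $n$ top coefficients of the numerator at cost
$\Oc(\M(n))$. We may therefore work with pairs, which we write as columns in
matrices.

\begin{prop}\label{dict}
A pair $(u,v)$ of degree less than $n$ lies in $\MN(g)$ if and only if
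$T\,u=g$ and $v=-a-b$, where $a$ and $b$ are defined by
$$Fu=a+x^nh+x^{2n}b,\qquad a,h,b\in\kk[x]_{n-1}.$$
\end{prop}
\begin{proof}
For $0\le i<n$, the coefficient of $x^{n+i}$ in $Fu$ is $\sum_jt_{i-j}u_j$, so
$h=T\,u$. Moreover,
$$Fu+v-x^ng\equiv(a+b+v)+x^n(h-g)\pmod m.$$
The right side has degree less than $2n$. It is thus a multiple of $m$ only
when it is zero, that is, when $v=-a-b$ and $h=g$.
\end{proof}

This proves Theorem~\ref{main}(i). It also shows that, for invertible $T$, each
of $\MN(g)$ and $\ML(g)$ has exactly one element of degree less than $n$.
Taking $g=0$, we get:
\begin{equation}\label{gap}
\text{if $T$ is invertible, every nonzero element of $\MN$ has degree $\ge n$.}
\end{equation}

\subsection{An $n$-basis of the module}
The elements of $\MN$ are the pairs $(u,-Fu+sm)$ with $u,s\in\kk[x]$. Hence the
columns of
$$B_0=\begin{pmatrix}1&0\\-F&m\end{pmatrix}$$
form a basis of $\MN$, and $\det B_0=m$.

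\begin{defn}
A \emph{bounded basis} $(B,d)$ consists of a basis $B=(b_1\ b_2)$ of $\MN$ with
$\det B=m$, and integers $d=(d_1,d_2)$ with $\deg b_j\le d_j$. We write
$\ell_j\in\kk^2$ for the coefficient of $x^{d_j}$ in $b_j$, which may be zero.
\end{defn}

\begin{lem}\label{step}
A bounded basis with $d_1+d_2>2n$ can be transformed into one for which
$d_1+d_2$ is smaller by one.
\end{lem}
\begin{proof}
The determinant $\det(\ell_1\ \ell_2)$ is the coefficient of $x^{d_1+d_2}$ in
$m$, so it is zero. Suppose that $d_1\le d_2$; otherwise exchange the roles of
the two indices.
\begin{itemize}
\item If $\ell_1=0$, decrease $d_1$ by one.
\item If $\ell_1\ne0$, then $\ell_2=\lambda\ell_1$ with $\lambda\in\kk$. Replace
$b_2$ by $b_2-\lambda x^{d_2-d_1}b_1$, which cancels $\ell_2$, and decrease
$d_2$ by one.
\end{itemize}
Neither the module spanned by the columns nor the determinant has changed.
\end{proof}

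We call this transformation a \emph{step}.

\begin{prop}\label{basis}
If $T$ is invertible, then $2n$ steps starting from $(B_0,(2n,2n))$ lead to a
bounded basis with $\deg b_j=d_j=n$ for $j=1,2$.
\end{prop}
\begin{proof}
After $2n$ steps, $d_1+d_2=2n$. The columns are nonzero, so \eqref{gap} gives
$n\le\deg b_j\le d_j$ for both $j$. All these inequalities must be equalities.
\end{proof}

Completing $b_1$ and $b_2$ by \eqref{lift} gives an $n$-basis of $\ML$, which
proves Theorem~\ref{main}(ii).

\begin{rem}
The particular generators used in \cite{KMS} are recovered at cost $\Oc(n)$. The
final matrix $C=(\ell_1\ \ell_2)$ has determinant $1$, the leading coefficient
of $m$. So the columns of $BC^{-1}$ have the form $(x^n-p,\,v)$ and
$(-p',\,x^n+v')$, with $p,v,p',v'$ of degree less than $n$. By \eqref{cong},
$(p,-v-T^+)\in\MN(x^nT^-)$ and $(p',-v')\in\MN(1)$. Proposition~\ref{dict} then
gives
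$$T\,p=(0,t_{1-n},\dots,t_{-1})^{\mathsf t},\qquad
T\,p'=(1,0,\dots,0)^{\mathsf t}.$$
These are the two special systems whose solutions generate $T^{-1}$ in
\cite{HR,KMS}.
\end{rem}

\section{Division by the generators}\label{sec:div}
The vector $(0,x^ng,-g)$ lies in $\ML(g)$, because $x^{2n}g-mg=g$. The
determinant tells us which multiples of the generators to subtract from it.

\begin{prop}\label{formula}
Let $\rho_j=(u_j,v_j,w_j)$, $j=1,2$, be elements of $\ML$ of degree at most $n$
with $u_1v_2-u_2v_1=m$. For $g\in\kk[x]_{n-1}$, write $u_jg=x^nq_j+r_j$ with
$q_j,r_j\in\kk[x]_{n-1}$. Then
\begin{equation}\label{remainder}
(u,v,w)=(0,x^ng,-g)+q_2\rho_1-q_1\rho_2
\end{equation}
is an element of $\ML(g)$ of degree less than $n$. In particular,
$u=q_2u_1-q_1u_2$ satisfies $T\,u=g$.
\end{prop}
\begin{proof}
The vector \eqref{remainder} lies in $\ML(g)$, since $\rho_1,\rho_2\in\ML$. Put
$b_j=(u_j,v_j)$. The hypothesis says that $u_1b_2-u_2b_1=(0,m)$. Therefore
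\begin{align*}
x^n(u,v)&=(0,x^{2n}g)+(u_2g-r_2)\,b_1-(u_1g-r_1)\,b_2\\
&=(0,g)-r_2b_1+r_1b_2.
\end{align*}
The last expression has degree less than $2n$, so $\deg(u,v)<n$. Then
$\deg w<n$ by \eqref{lift}, and $T\,u=g$ by Proposition~\ref{dict}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
A remainder of an element $s\in\ML(g)$ differs from $s$ by a syzygy. It can
therefore only be the unique element $r\in\ML(g)$ of degree less than $n$.
Conversely, $s-r\in\ML$ has unique coordinates $p_1,p_2$ in the basis
$\rho_1,\rho_2$.

The first two coordinates of $\rho_1,\rho_2$ form a basis of $\MN$, as do the
columns of $B_0$. Hence $u_1v_2-u_2v_1=\gamma m$ for a nonzero constant
$\gamma$, which is the coefficient of $x^{2n}$ on the left. After $\rho_1$ is
divided by $\gamma$, Proposition~\ref{formula} gives the quotients and the
remainder of $(0,x^ng,-g)$ with eight products of polynomials of degree at most
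$n$. Four of them suffice for $u$.
\end{proof}

\section{Fast construction of the generators}\label{sec:fast}
It remains to perform the $2n$ steps quickly. Let $z=1/x$, and attach to a
bounded basis $(B,d)$ the matrix
$$H=(z^{d_1}b_1\ \ z^{d_2}b_2)\in\kk[z]^{2\times2}.$$
Its constant term is $(\ell_1\ \ell_2)$. In the two cases of Lemma~\ref{step}, a
step replaces $H$ by $HE$, where
$$
E=\begin{pmatrix}x&0\\0&1\end{pmatrix}\qquad\text{or}\qquad
E=\begin{pmatrix}1&-\lambda x\\0&x\end{pmatrix},
$$
with the indices exchanged if $d_1>d_2$. Thus $E$ has degree one in $x$,
whatever the difference between $d_1$ and $d_2$. Both $E$ and the new bounds are
determined by $d$ and $H\bmod z$.

\begin{prop}\label{fast}
Let $k\ge1$, and let $(B,d)$ be a bounded basis with $d_1+d_2\ge2n+k$. The
product $P=E_1\cdots E_k$ of the matrices of the next $k$ steps, and the bounds
after these steps, can be computed from $d$ and $H\bmod z^k$ at cost
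$\Oc(\M(k)\log 2k)$.
\end{prop}
\begin{proof}
The case $k=1$ has just been described. For $k>1$, put $i=\lceil k/2\rceil$ and
$j=k-i$. A recursive call on $d$ and $H\bmod z^i$ gives the product $P'$ of the
first $i$ matrices and the bounds $d'$. The bounded basis reached at that point
has matrix $H'=HP'\in\kk[z]^{2\times2}$. Since $P'$ has degree at most $i$ in
$x$, the matrix $z^iP'$ is polynomial in $z$, and
$$z^iH'\equiv(H\bmod z^k)\,(z^iP')\pmod{z^k}.$$
So one matrix product gives $H'\bmod z^j$. A second recursive call, on $d'$ and
$H'\bmod z^j$, gives the final bounds and the product $P''$ of the last $j$
matrices. We return $P=P'P''$.

Besides the recursive calls, we have used two products of $2\times2$ matrices of
degree at most $k$, at cost $\Oc(\M(k))$. The recursion has
$\lceil\log_2k\rceil+1$ levels. The sizes on one level add up to at most $k$, so
each level costs $\Oc(\M(k))$.
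\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iv)]
Apply Proposition~\ref{fast} with $k=2n$, $d=(2n,2n)$ and $H=z^{2n}B_0$. By
Proposition~\ref{basis} the final bounds are $(n,n)$, so the final basis of
$\MN$ is
$$B=x^nHP=x^{-n}B_0P.$$
This product and the third coordinates \eqref{lift} cost $\Oc(\M(n))$.
\end{proof}

\begin{rem}
The steps can be run on any Toeplitz matrix, and they decide whether it is
invertible. If it is, the final bounds are $(n,n)$ by Proposition~\ref{basis}.
Conversely, if they are $(n,n)$, then Proposition~\ref{formula} solves $T\,u=g$
for every $g$.
\end{rem}

\section{Conclusion}
For an invertible Toeplitz matrix over any field, syzygy reduction comes down to
$2n$ steps on the matrix $B_0$, followed by the formula $u=q_2u_1-q_1u_2$. The
identity $\det B=x^{2n}-1$ justifies both, and grouping the steps by halves
gives the cost $\Oc(\M(n)\log n)$. The argument relies on having a free module
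of rank two over $\kk[x]$. It does not address the two-level Toeplitz systems
proposed in \cite{KMS} as a further goal.

\end{document}
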